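\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{On the random infinite-width limit of SGD\\ for two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

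\begin{abstract}
We identify the infinite-width, small-step limit of online SGD for two-layer ReLU networks (without bias) with Gaussian initialization, on multi-index targets such as the norm of a projection, in large fixed dimension. Up to a finite time $t^*$ the limit is the usual Wasserstein gradient flow, along which a positive fraction of the neurons lose their input weights. At $t^*$ these neurons all grow back, in directions orthogonal to the relevant sub-space. We prove that SGD still converges in law on an interval extending past $t^*$, now to a \emph{random} solution of the mean-field equation, and we determine its law. The solution is selected by a stochastic flow of Kraichnan type, which depends on the problem only through two numbers. Almost surely, the limiting predictor does not have the symmetries of the target.
\end{abstract}

\section{Introduction}

Mean-field theory replaces the training of a wide two-layer network by a deterministic gradient flow on probability measures~\cite{CB,MMN,RV,SS}. Hajjar and Chizat~\cite{HC} showed that this flow, when it is unique, preserves the orthogonal symmetries of the problem, and they used this to reduce the dynamics for multi-index targets. For ReLU, uniqueness is known when no output weight exceeds the norm of its input weight at initialization~\cite{Woj}. Independent Gaussian weights violate this condition. An input weight can then reach the origin in finite time, and the equation does not say when or in which direction it leaves. One would like to know whether SGD has a limit beyond that point, and which one.

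We answer both questions for a class of multi-index problems which contains the main example of~\cite{HC}. A limit exists and solves the mean-field equation, but the sampling noise of SGD chooses the solution, although its amplitude tends to zero.

\subsection{Problem setting}

Let $\R^d=H\oplus H^\perp$, with dimensions $d_H\ge1$ and $d_\perp$. Let $\rho$ be uniform on the sphere of radius $\sqrt d$, and let $\sigma(z)=\max(0,z)$.

\paragraph{Targets and labels.} We consider
\[
f^*(x)=\int |v^\top x|\,\dd\nu^*(v),
\]
where $\nu^*$ is a finite non-negative measure on the unit sphere of $H$ whose support spans $H$. Examples are $|x_1|$, $|x_1|+\dots+|x_{d_H}|$, and the target $\|x^H\|$ of~\cite{HC}. Inputs $x_k$ are i.i.d.\ with law $\rho$, and labels are $f^*(x_k)+\zeta_k$. The noises $\zeta_k$ are i.i.d., independent of the inputs, centered and bounded, with a density whose square root is Lipschitz. We fix $\nu^*$ and the noise law, and then fix any $d\ge d_0$, where $d_0$ depends only on these two objects.

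\paragraph{Network and algorithm.} The neurons $c=(a,b)\in\R\times\R^d$ are initialized independently with law $\mu_0=\mathcal N(0,1)\otimes\mathcal N(0,I_d/d)$, using the first $m$ terms of one infinite sequence. The predictor at step $k$ is $\hat f_k(x)=\frac1m\sum_j\hat a_{j,k}\sigma(\hat b_{j,k}^\top x)$. With $e_{k+1}=f^*(x_{k+1})+\zeta_{k+1}-\hat f_k(x_{k+1})$, SGD on the squared loss updates every neuron by
\begin{equation}\label{eq:sgd}
\hat a_{k+1}=\hat a_k+\eta e_{k+1}\sigma(\hat b_k^\top x_{k+1}),\qquad
\hat b_{k+1}=\hat b_k+\eta e_{k+1}\hat a_k\one\{\hat b_k^\top x_{k+1}>0\}x_{k+1}.
\end{equation}
Step $k$ corresponds to time $t_k=k\eta$. We interpolate the parameters linearly, and call $\hat\Lambda$ the empirical measure of the $m$ trajectories.

\paragraph{Mean-field equation.} To a residual $R$ we associate the potential $G[R](b)=\E_\rho[R(x)\sigma(b^\top x)]$. A neuron in a potential $G$ follows
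\begin{equation}\label{eq:ode}
\dot a=G(b),\qquad \dot b=a\nabla G(b),\qquad\text{with }\nabla G(0):=0 .
\end{equation}
Let $\Lambda$ be a probability measure on Lipschitz paths, with initial law $\mu_0$ and $\int\sup_t\|c_t\|^2\dd\Lambda<\infty$, and let $f^\Lambda_t(x)=\int a_t\sigma(b_t^\top x)\,\dd\Lambda$. We call $\Lambda$ a \emph{solution} if almost every path satisfies~\eqref{eq:ode} with $G=G[f^*-f_t^\Lambda]$ for almost every $t$. Its time marginals then satisfy the continuity equation of the Wasserstein gradient flow.

\paragraph{Comment on the assumptions.} Almost surely SGD never evaluates $\sigma'$ at $0$, so no convention at the kink is involved. The label noise serves in Appendix~\ref{app:inner}, mainly to show that distinct neurons do not merge. After $t^*$ we require $m\eta^{2/3}\to\infty$, which includes the common scaling $\eta=1/m$.

\subsection{Summary of contributions}

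\begin{itemize}
\item In Section~\ref{sec:det}, we show that the solution is unique up to a critical time $t^*$, and that SGD follows it with error $O(\sqrt\eta+m^{-1/2})$, even though neurons reach the kink.
\item In Section~\ref{sec:rev}, we find the scaling limit of the neurons sitting at the kink, in a window of length $\eta^{1/3}$ around $t^*$ (Theorem~\ref{th:inner}). It defines a random probability measure $\Pi$ on the unit sphere of $H^\perp$.
\item In Section~\ref{sec:limit}, we prove our main result (Theorem~\ref{th:main}). SGD converges in law to the solution in which these neurons leave the kink with directions distributed according to $\Pi$. This solution is almost surely not invariant.
\end{itemize}

\subsection{Related work}

\paragraph{Mean-field limits.} Laws of large numbers for SGD are proved under smoothness assumptions in~\cite{MMN,SS,DGMN}. There the sampling noise only contributes to the fluctuations around a deterministic limit~\cite{DGMN,GGK}. Recent work extends the approximation to long times~\cite{GB}. For ReLU, Chizat and Bach~\cite{CB} and Wojtowytsch~\cite{Woj} keep neurons away from the kink through the conservation of $a^2-\|b\|^2$. We use this conservation law too, but our results concern the neurons that their initializations exclude.

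\paragraph{Symmetries.} The invariance theorem of~\cite{HC} was extended to compact groups and general units by Maass and Fontbona~\cite{MF}. Both results rest on uniqueness. The simulations of~\cite{HC}, with a balanced initialization, show a time after which the mass of negative neurons grows again. Our $t^*$ is an event of the same kind.

\paragraph{Non-smooth dynamics and noise.} Finite-width ReLU flows are known not to be unique in general, see e.g.~\cite[Appendix E]{MMV}. Noise can attract SGD to smaller sub-networks~\cite{CKYG}, and nearby ReLU neurons are separated by the rare samples on which their gates differ~\cite{ZZ}. The latter mechanism appears in Appendix~\ref{app:merge}. The drift created by fast transverse fluctuations in~\eqref{eq:rev} is of the type studied in~\cite{Kat,LWA}.

\paragraph{Selection by vanishing noise.} Random zero-noise limits of ill-posed ODEs go back to Bafico and Baldi~\cite{BB}. In turbulence the phenomenon is called spontaneous stochasticity~\cite{BGK}, and the corresponding flows in rough Gaussian velocity fields were constructed by Le Jan and Raimond~\cite{LR}. From these works we borrow the description of a flow by its $N$-point motions, and the comparison of a pair of particles with a Bessel process.

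\subsection{Notations}

We write $x^H,x^\perp$ for the projections of $x$, and $P_H$ for the projector on $H$. For $b\neq0$ we set $u=b/\|b\|$ and $s=\|u^H\|^2$. \emph{Invariant} means invariant under the orthogonal group of $H^\perp$. We set $\tau=(t-t^*)_+$ and $\tau_k=(t_k-t^*)_+$. We write $\E_k$ for the expectation given the initialization and the first $k$ samples, and $\Delta$ for the increment over one step. The norm of $y\wedge y'$ is the area spanned by $y$ and $y'$. The constants $c_*,C_*$ do not depend on $d$. Other constants $c,C$ may depend on $d$ unless stated otherwise, but never on $m$ or $\eta$.

\section{A deterministic limit up to a critical time}\label{sec:det}

An invariant potential $G$ takes a single value $g$ on the unit sphere of $H^\perp$, and satisfies $\nabla G(u)^\perp=\lambda(u)u^\perp$ for a scalar $\lambda(u)$ when $u^\perp\ne0$. We say that a neuron \emph{dies} when $b$ reaches $0$. We first build a reference flow in which dead neurons never move again.

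\begin{proposition}[Critical time]\label{pr:ref}
There are $0<t^*<T$ and trajectories $\bar c_t=\bar c_t(c_0)$, $t\le T$, with the following properties. Let $\bar f_t(x)=\int\bar a_t\sigma(\bar b_t^\top x)\,\dd\mu_0$, $R_t=f^*-\bar f_t$ and $G_t=G[R_t]$.
\begin{enumerate}[(i)]
\item Each trajectory solves~\eqref{eq:ode} with $G=G_{t\wedge t^*}$ until it dies, and is constant afterwards. The residual $R_t$ is even and invariant, and $|R_{t^*}(x)|\le C_*(1+\|x^H\|)$ on the support of $\rho$.
\item For $t\le T$ and unit $u$, we have $\|\nabla G_t(u)\|,\|\nabla^2G_t(u)\|\le C_*$ and
\begin{gather}
c_*s\le G_t(u)-g(t)\le C_*s,\qquad c_*s\le g(t)-\lambda_t(u)\le C_*s,\label{eq:V1}\\
\nabla^2G_t(u)\succeq c_*P_H-(C_*s+g(t)_-)I_d.\label{eq:V2}
\end{gather}
\item The function $g$ is Lipschitz, $g'\le-c<0$, $g(t^*)=0$, and $\beta:=-g'(t^*)$ exists.
\item The set $\cD$ of initial values which die strictly before $t^*$ has positive measure. Those which die exactly at $t^*$ form a null set.
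\end{enumerate}
\end{proposition}

On the unit sphere, the potential is thus a valley with floor $H^\perp$. While the floor is above zero, neurons with negative output weight shrink. At $t^*$ it sinks below zero. The proof is in Appendix~\ref{app:ref}. We will decrease $T>t^*$ when convenient.

\begin{proposition}[Stability]\label{pr:stab}
\begin{enumerate}[(i)]
\item There are events $\Omega_m$, determined by the initialization and of probability tending to $1$, such that for small $\eta$ and $t_k\le T$, the error $\cE_k=\|\hat f_k-\bar f_{t_k}\|_{L^2(\rho)}$ satisfies
\begin{equation}\label{eq:rate}
\E[\cE_k^2\mid\Omega_m]^{1/2}\le C\big(\sqrt\eta+m^{-1/2}+\tau_k^2\big).
\end{equation}
As $m\to\infty$ and $\eta\to0$, the position of each neuron at a time $t\le t^*$ converges in probability to $\bar c_t(c_0)$.
\item There is $W(c_0)\ge1$ with $\int W^2\|c_0\|^2\dd\mu_0<\infty$ such that every solution satisfies $\|c_t-\bar c_t\|\le CW\|c_0\|\tau^2$ almost surely, and $\|f_t^\Lambda-\bar f_t\|_\infty\le C\tau^2$. In particular the solution is unique on $[0,t^*]$.
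\end{enumerate}
\end{proposition}

The Lipschitz constant $|a|/\|b\|$ of the vector field is not integrable along a dying trajectory. The proof, in Appendix~\ref{app:stab}, uses~\eqref{eq:V2} to replace it by $s|a|/\|b\|$, which is integrable.

\section{The revival of dead neurons}\label{sec:rev}

During a time $\delta$ after $t^*$, the drift moves a dead neuron by about $\delta^2$ and the noise moves it by about $\sqrt{\eta\delta}$. The two effects balance when $\delta\approx\eta^{1/3}$. With $e=R_{t^*}(x)+\zeta$, define
\[
\varsigma^2=\frac{\E[e^2\|x^\perp\|^2]}{2d_\perp},\qquad
\gamma=\frac{\E[e^2\|x^H\|^2]}{2\varsigma^2},\qquad
\delta=\Big(\frac{\eta\varsigma^2}{\beta^2}\Big)^{1/3}.
\]
All neurons see the same samples, so their noises are correlated. For $z$ standard Gaussian in $H^\perp$, let
\[
\cC(\omega,\omega')=2\,\E\big[zz^\top\one\{\omega^\top z>0,\ \omega'^\top z>0\}\big].
\]

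\begin{definition}[Revival process]
A revival process is a sequence $(Y^i_\theta)_{\theta\in\R}$, $i\ge1$, of continuous processes in $H^\perp$, pairwise linearly independent at all times, such that the laws of $Y^i_\theta$, $\theta\le0$, are tight for each $i$, and
\begin{equation}\label{eq:rev}
\dd Y^i=\Big(\theta+\frac{\gamma}{4\|Y^i\|}\Big)\omega^i\,\dd\theta+\dd M^i,\qquad \omega^i=\frac{Y^i}{\|Y^i\|},
\end{equation}
where the $M^i$ are local martingales with $\dd\langle M^i,M^j\rangle=\cC(\omega^i,\omega^j)\,\dd\theta$.
\end{definition}

\begin{proposition}\label{pr:rev}
The law of a revival process is determined by $(d_\perp,\gamma)$. Almost surely $\|Y^i_\theta\|\sim\theta^2/2$ and $\omega^i_\theta\to\omega^i_\infty$ as $\theta\to+\infty$. The random measure $\Pi=\lim_N\frac1N\sum_{i\le N}\delta_{\omega^i_\infty}$ exists and satisfies $\int\omega\,\dd\Pi\ne0$ almost surely.
\end{proposition}

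For $c_0\in\cD$, let $\alpha=(a_0^2-\|b_0\|^2)^{1/2}=|\bar a_{t^*}|$.

\begin{theorem}[Scaling limit at the critical time]\label{th:inner}
Let $\eta\to0$ and $m\eta^{2/3}\to\infty$, and let $j_1<j_2<\dots$ be the neurons initialized in $\cD$. The processes
\[
\theta\mapsto \hat b_{j_i}(t^*+\delta\theta)\big/(\alpha_{j_i}\beta\delta^2),\qquad i\ge1,
\]
converge jointly in law, locally uniformly on $\R$, to a revival process independent of the initial values.
\end{theorem}

In particular a revival process exists. The proofs are in Appendices~\ref{app:rev} and~\ref{app:inner}. The requirement of linear independence matters. Setting all the $Y^i$ equal also solves~\eqref{eq:rev}, and dead neurons have spent a long time within distance about $\eta$ of each other, under a common noise. We have to show that SGD does not select this merged solution.

\section{The random infinite-width limit}\label{sec:limit}

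\begin{definition}[Profile]
Let $\pi$ be a probability measure on the unit sphere of $H^\perp$. A solution has \emph{profile} $\pi$ if, conditionally on $c_0\in\cD$, the limit $\omega=\lim_{\tau\downarrow0}b_{t^*+\tau}/(\alpha\beta\tau^2/2)$ exists almost surely, is independent of $c_0$, and has law $\pi$.
\end{definition}

\begin{proposition}[The profile determines the solution]\label{pr:outer}
If $T>t^*$ is close enough to $t^*$, then for every $\pi$ there is at most one solution $\Lambda^\pi$ on $[0,T]$ with profile $\pi$. In every solution, almost no neuron initialized outside $\cD$ reaches $b=0$.
\end{proposition}

\begin{theorem}[Random mean-field limit]\label{th:main}
Let $\eta\to0$ and $m\eta^{2/3}\to\infty$, and let $\Pi$ be the random measure of Proposition~\ref{pr:rev}.
\begin{enumerate}[(i)]
\item The solution $\Lambda^\Pi$ exists almost surely, and $\hat\Lambda$ converges to it in law. The SGD predictor converges in law to $f^{\Lambda^\Pi}$, uniformly in $t\in[0,T]$ and in the input.
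\item The limiting predictor is deterministic and invariant on $[0,t^*]$. Almost surely, it fails to be invariant at times arbitrarily close to $t^*$. It is not deterministic on any interval $[0,t]$ with $t>t^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:sol}, $\hat\Lambda$ is tight, its limit points are solutions, and the predictors converge along with it. Take a subsequence along which $\hat\Lambda$, the individual trajectories and the processes of Theorem~\ref{th:inner} converge jointly. By exchangeability, the limit $\Lambda$ is the limiting empirical measure of the limit trajectories. By Lemma~\ref{le:freeze}, trajectory $j_i$ leaves the origin with direction $\omega^i_\infty$. These directions are i.i.d.\ with law $\Pi$ given $\Pi$, and are independent of the initial values. Hence $\Lambda$ has profile $\Pi$. Two limit points can be coupled so as to have the same $\Pi$, and they then coincide by Proposition~\ref{pr:outer}. This proves (i).

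The first claim of (ii) follows from Proposition~\ref{pr:stab}. Suppose that a realization of the predictor is invariant up to some time larger than $t^*$. Neurons initialized outside $\cD$ then follow a locally Lipschitz ODE which commutes with $b^\perp\mapsto-b^\perp$, so they contribute zero to $\int a_tb_t^\perp\dd\Lambda$. The whole integral vanishes too, because the odd part of the predictor is $x\mapsto\frac12\int a_tb_t^\top x\,\dd\Lambda$. By dominated convergence,
\[
0=\lim_{\tau\downarrow0}\frac1{\tau^2}\int_{c_0\in\cD}a_tb_t^\perp\,\dd\Lambda=-\frac\beta2\int_\cD\alpha^2\dd\mu_0\int\omega\,\dd\Pi .
\]
This has probability zero by Proposition~\ref{pr:rev}. Finally, the law of the SGD predictor is invariant, so a deterministic limit would be invariant.
\end{proof}

\begin{remark}
The law of the limit does not depend on the relative speeds of $m$ and $\eta$ within the stated range. Increasing the width and decreasing the step-size therefore do not make the training reproducible after $t^*$. The relative correlations $\cC$ do not depend on the target either, which enters the law of $\Pi$ only through $d_\perp$ and $\gamma$.
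\end{remark}

\section{Conclusion}

For ReLU networks with Gaussian initialization and a standard class of multi-index targets, we have shown that $(i)$ SGD follows the symmetric gradient flow until a finite time, $(ii)$ the dead neurons then revive according to an explicit stochastic flow, and $(iii)$ SGD converges to the random solution selected by this flow. We do not treat times far beyond $t^*$, networks with biases, or the regime where $m\eta^{2/3}$ stays bounded, in which we expect the fluctuations of the initialization to take part in the selection. Our results do not decide the conjecture of~\cite{HC} on the long-time alignment of balanced networks.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{pr:ref}}\label{app:ref}

\subsection{Preliminaries}

We have $\nabla G[R](b)=\E_\rho[R(x)x\one\{b^\top x>0\}]$, so $\|\nabla G[R]\|\le\|R\|_{L^2(\rho)}$. For continuous $R$, the Hessian at a unit $u$ is a fixed multiple of the average of $R(x)xx^\top$ over $\{u^\top x=0\}$. Thus $G[R]$ is $C^2$ away from $0$, and $\|\nabla^2G[R](u)\|\le C\|R\|_\infty$.

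While $b\ne0$, Equation~\eqref{eq:ode} gives $\frac{\dd}{\dd t}(a\pm\|b\|)=\pm G(u)(a\pm\|b\|)$. Hence $a^2-\|b\|^2$ is conserved and, for invariant $G$,
\begin{equation}\label{eq:sdot}
\tfrac{\dd}{\dd t}(a\|b\|)=\|c\|^2G(u),\qquad \dot s=2\frac a{\|b\|}(1-s)\big(G(u)-\lambda(u)\big).
\end{equation}
Let $\chi=|a|/\|b\|$, and write $\chi=\coth\xi$ when $\chi>1$. Call a neuron \emph{mortal} if $a_0<-\|b_0\|$. A mortal neuron obeys
\begin{equation}\label{eq:mortal}
\dot\xi=-G(u),\qquad\dot u=-\chi\,\big(\nabla G(u)-G(u)u\big).
\end{equation}
If $G\ge0$, only mortal neurons can die, and their norm $\|b\|$ is non-increasing.

For unit vectors, $\E_\rho|u^\top x||v^\top x|=\frac2\pi\kappa(u^\top v)$, where $\kappa(z)=\sqrt{1-z^2}+z\arcsin z$. Let $u$ move at unit speed on a great circle, and put $z=u^\top v$, so that $z^2+z'^2\le1$. Then
\begin{equation}\label{eq:kappa}
(\kappa(z))''=\frac{z'^2}{\sqrt{1-z^2}}-z\arcsin z,\qquad|(\kappa(z))''|\le2(z^2+z'^2).
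\end{equation}
Indeed, the first term is at most $2z'^2$ if $z^2\le3/4$, and at most $1/2$ otherwise. Let $G^*=G[f^*]$. Then $G^*(u)=\frac1\pi\int\kappa(u^\top v)\dd\nu^*(v)$, with value $g^*>0$ on $H^\perp$.

\begin{lemma}\label{le:valley}
There is $\eps_0>0$, independent of $d$, with the following property. Let $G=G^*-F$ be an even invariant $C^2$ potential. If the second derivatives of $F$ along great circles are bounded by $\eps_0$, and $-\eps_0\le g\le g^*$, then $G$ satisfies the bounds of Proposition~\ref{pr:ref}(ii).
\end{lemma}

\begin{proof}
Write $u=\cos\phi\,\omega^H+\sin\phi\,\omega^\perp$ with unit $\omega^H\in H$ and $\omega^\perp\in H^\perp$. Then $\lambda=G+\cot\phi\,\partial_\phi G$. For $G^*$, the two quantities in~\eqref{eq:V1} are $\frac1\pi\int(\kappa(z)-1)\dd\nu^*$ and $\frac1\pi\int(1-\sqrt{1-z^2})\dd\nu^*$. Both integrands lie in $[z^2/2,z^2]$, and $\int z^2\dd\nu^*\asymp s$. By symmetry $\partial_\phi F$ vanishes at $0$ and $\pi/2$, so $|\partial_\phi F|\le\frac\pi2\eps_0\sin\phi\cos\phi$. Thus $F$ changes both quantities by $O(\eps_0s)$, which proves~\eqref{eq:V1}.

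The Hessian vanishes on $u$. On a unit tangent vector, it equals $G(u)$ plus the second derivative along the corresponding great circle. With~\eqref{eq:kappa}, this gives the upper bounds, and it remains to prove~\eqref{eq:V2} for small $s$. By invariance, the Hessian acts as $\lambda\ge g-C_*s$ on the orthogonal complement of $\omega^\perp$ in $H^\perp$. The rest of the tangent space is $E=(H\oplus\R\omega^\perp)\cap\{u\}^\perp$. A unit $n\in E$ has $\|n^H\|^2\ge1-s$, so by~\eqref{eq:kappa} the Hessian on $E$ is bounded below by a positive constant when $s$ and $\eps_0$ are small. Finally, $\|P_Ey\|^2\ge\frac12\|y^H\|^2-s\|y\|^2$ for all $y$.
\end{proof}

We take $\eps_0\le\min(1,c_*/2)$. Since $\langle\nabla G(u),u^H\rangle=(1-s)(G-\lambda)+sG$, Equation~\eqref{eq:V1} implies
\begin{equation}\label{eq:V3}
\langle\nabla G(u),u^H\rangle\ge c_*s/2,\qquad\text{and}\qquad-\lambda(u)\|u^\perp\|\ge|g|\ \text{ if }g\le0,\ s\le\tfrac12 .
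\end{equation}

\subsection{Construction of the flow}

\paragraph{A truncated problem.} Fix a horizon $T_1$. Given a continuous path $f_t$ of even invariant functions, clip $f^*-f_t$ at the level $\|f^*\|_\infty+d^{3/2}$, and add the smallest non-negative constant which makes its potential non-negative. Let the neurons follow this potential until they die, and call $\mathcal Tf$ their predictor. The range of $\mathcal T$ consists of even invariant paths which are uniformly bounded and uniformly Lipschitz. The map $\mathcal T$ is continuous: trajectories depend continuously on the potential before they die, and $\|b\|$ stays small afterwards for nearby potentials because it is non-increasing. Schauder's theorem gives a fixed point $\bar f$.

We omit the bars, and write $\E$ for the integral over the neurons which are still alive. Set
\[
M=\E\|c\|^2,\qquad Q=\E[\|c\|^2s],\qquad N=\E[|a|\|b\|],\qquad q=\E[|a|\|b\|s].
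\]
We have $G_t=G^*-F_t$, with $F_t(v)=\frac1{2\pi}\E[a\|b\|\kappa(v^\top u)]$ for unit $v$. By~\eqref{eq:kappa} and invariance, the second derivatives of $F_t$ along great circles are at most $q+N/d_\perp$. Let $t^*$ be the first time at which $g=0$, or $q+N/d_\perp=\eps_0/2$, or $t=T_1$. Since $\bar f_0=0$, we have $g(0)=g^*$. As long as $0\le g\le g^*$ and $t\le t^*$, Lemma~\ref{le:valley} applies and both truncations are inactive. (The lemma holds equally with $2g^*$ in place of $g^*$, and we show next that $g$ decreases.)

\paragraph{The floor reaches zero first.} In this paragraph, constants do not depend on $d$. We have $g=g^*-\frac1{2\pi}\E[a\|b\|\Psi(s)]$, where $\Psi(s)$ is the mean of $\kappa(\sqrt{1-s}\,Z)$ and $Z$ is a coordinate of a uniform point of $\Sp^{d_\perp-1}$. Here $\Psi\ge1$ and $|\Psi'|\le1/d_\perp$. By~\eqref{eq:sdot} and~\eqref{eq:V1}, for large $d$,
\begin{equation}\label{eq:gdot}
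-2\pi g'=\E\big[\|c\|^2G(u)\Psi+2a^2(1-s)(G-\lambda)\Psi'\big]\ge g_+M+\tfrac{c_*}2Q .
\end{equation}
For neurons with $a_0>0$, both $\|c\|$ and $s$ increase. Hence $M\ge1$ and $Q\ge d_H/d$. It follows that $t^*\le Cd$, and we choose $T_1$ larger than this. It also follows that $g(t)\le g^*e^{-t/2\pi}$ and $\int_t^{t^*}(gM+Q)\le Ce^{-t/2\pi}$.

By~\eqref{eq:sdot}, $N'\le gM+CQ$ and $q'\le CQ$. So $N\le C$ and, for any $t_1$,
\[
\sup_{t\le t^*}q(t)\le q(0)+C\int_0^{t_1\wedge t^*}Q+Ce^{-t_1/2\pi}.
\]
For $t\le t_1$ we have $\|c_t\|\le e^{Ct_1}\|c_0\|$ and $s_t\le\min(1,s_0e^{Ct_1(1+\chi_0)})$. As $d\to\infty$, $s_0\to0$ in probability, $\chi_0$ is tight and $\|c_0\|^2$ is uniformly integrable. The first two terms therefore tend to $0$. Choosing $t_1$ and then $d$ large, we get $q+N/d_\perp<\eps_0/2$ up to $t^*$, so $g(t^*)=0$. Invariance and $N\le C$ give the bound on $R_{t^*}$.

\paragraph{After $t^*$.} We continue the trajectories in the potential $G_{t^*}\ge0$. By continuity Lemma~\ref{le:valley} applies to $G_t$ up to some $T>t^*$, and~\eqref{eq:gdot} remains valid with $G=G_{t^*}$. By~\eqref{eq:mortal}, every mortal neuron with $\xi_0<\int_0^{t^*}g$ belongs to $\cD$, so $\mu_0(\cD)>0$.

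\paragraph{Neurons which die exactly at $t^*$.} Consider such a neuron, with $s_0<1$. We have $c(t^*-t)^2\le\xi\le C(t^*-t)$. Thus $\int\chi=\infty$, and $s\to0$ by~\eqref{eq:sdot}. Then $\xi=o(t^*-t)$, so $s$ decays faster than any power of $t^*-t$. In particular $v=u^H$ satisfies $\|v\|\le(t^*-t)^4$ after some rational time $t_1$, which we may take close to $t^*$.

Now $\dot v=-\chi V_t(v)$, where $V_t(0)=0$ and $V_t$ is monotone near $v=0$, $t=t^*$, by~\eqref{eq:V2}. For two such neurons with the same $t_1$,
\[
\tfrac{\dd}{\dd t}\|v-v'\|\le C\|v'\|\frac{|\xi-\xi'|}{\xi\xi'}\le C|\xi-\xi'|,\qquad\big|\tfrac{\dd}{\dd t}(\xi-\xi')\big|\le C\|v-v'\| .
\]
Since $\xi=\xi'$ at $t^*$ and the interval is short, $v_{t_1}=v'_{t_1}$ forces $\xi_{t_1}=\xi'_{t_1}$. At time $t_1$ these neurons thus lie on a graph in the variables $(\xi,u)$. The flow is a diffeomorphism on living neurons, so they form a null set. By dominated convergence, the expectation in~\eqref{eq:gdot} is then continuous at $t^*$, and $\beta$ exists.\qed

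\section{Proof of Proposition~\ref{pr:stab}}\label{app:stab}

\paragraph{Two-point inequalities.} The upper bounds on $G_t$ give, for $b\ne0$ and any $b'$,
\begin{equation}\label{eq:lip}
\|\nabla G_t(b')-\nabla G_t(b)\|\le4C_*\|b'-b\|/\|b\| .
\end{equation}
Fix $\eps_1\le1/10$ with $32C_*\eps_1^2\le c_*$. If $\|b'-b\|\le\eps_1\|b\|$, then
\begin{equation}\label{eq:mono}
\langle\nabla G_t(b')-\nabla G_t(b),b'-b\rangle\ge-\big(16C_*s+\tfrac{10}9g_-\big)\|b'-b\|^2/\|b\| ,
\end{equation}
where $s$ refers to $b$. To see this, integrate~\eqref{eq:V2} over the segment, on which the value of $s$ is at most $8s+8\|(b'-b)^H\|^2/\|b\|^2$. The second term is absorbed by $c_*P_H$.

\paragraph{The weight.} Along a reference trajectory, let $\ell=4C_*\chi$ if the neuron is not mortal. If it is mortal, let $\ell=16C_*s\chi$ before it dies and $\ell=0$ afterwards. Set $W=\exp(2\int_0^T\ell)$. There are three cases.
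\begin{itemize}
\item For mortal neurons, $\frac{\dd}{\dd t}\log(1-s)\ge4c_*s\chi$, so $\int\ell\le\frac{4C_*}{c_*}\log\frac1{1-s_0}$.
\item If $|a_0|\le\|b_0\|$, then $\chi\le1$ at all times.
\item If $a_0>\|b_0\|$, then $\dot\xi\ge0$, and $\dot\xi\ge g^*/2$ on an initial interval. So $\int\chi\le C+\frac2{g^*}\log(1+\chi_0)$.
\end{itemize}
Hence $W\le C(\|c_0\|/\|b_0^\perp\|)^p$ with $p$ independent of $d$, and $\int W^2\|c_0\|^2\dd\mu_0<\infty$ for large $d$. Let $\Omega_m$ be the event that $\frac1m\sum_jW_j\|c_{j,0}\|^2$ is at most twice its mean. From now on we condition on $\Omega_m$.

\paragraph{A priori bounds.} Let $\hat M_k=\frac1m\sum_j\|\hat c_{j,k}\|^2$. By~\eqref{eq:sgd},
\[
\Delta\hat M_k\le4\eta e_{k+1}\hat f_k(x_{k+1})+C\eta^2(1+\hat M_k)^3,
\]
and $4e\hat f\le(f^*+\zeta)^2\le C$. So for small $\eta$, surely, $|e_k|\le C$, $\|\hat c_k\|\le C\|c_0\|$ and $\|\Delta\hat c_k\|\le C\eta\|c_0\|$. Each step changes $\hat a^2-\|\hat b\|^2$ by $O(\eta^2\|c_0\|^2)$. The analogous bounds hold for every solution.

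\paragraph{One step.} By homogeneity we write the estimates for a neuron with $\|c_0\|=1$. Let
\[
\Phi^1=\|\hat b-\bar b\|^2,\qquad\Phi^2=(\eps_1/8)^2(\|\hat b\|^2+\|\bar b\|^2).
\]
Set $\Phi=(\hat a-\bar a)^2+\min(\Phi^1,\Phi^2)$ if the neuron is mortal, and $\Phi=(\hat a-\bar a)^2+\Phi^1$ otherwise. Then $\Phi\asymp\|\hat c-\bar c\|^2$. We claim that
\begin{equation}\label{eq:step}
\E_k\Phi_{k+1}\le e^{C\eta+4L_k}\big(\Phi_k+C\eta(\cE_k+\tau_k)\sqrt{\Phi_k}+C\eta^2\big),\qquad L_k=\int_{t_k}^{t_{k+1}}\ell .
\end{equation}
During the step, the gradient of $G[f^*-\hat f_k]$ differs from that of $G=G_{t\wedge t^*}$ by at most $C(\cE_k+\tau_k+\eta)$. Call \emph{admissible} any term bounded by $C\eta\Phi_k+C\eta(\cE_k+\tau_k)\sqrt{\Phi_k}+C\eta^2$. The mean increment of $(\hat a-\bar a)^2$ is admissible. Up to admissible terms,
\[
\E_k\Delta\Phi^1=2\int_{t_k}^{t_{k+1}}\bar a_t\big\langle\hat b_k-\bar b_t,\nabla G(\hat b_k)-\nabla G(\bar b_t)\big\rangle\,\dd t .
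\]
For a non-mortal neuron, \eqref{eq:lip} bounds this by $4L_k(\Phi^1_k+C\eta^2)$. For a mortal neuron it suffices to bound the branch of the minimum which is active at step $k$.

If $\Phi^1_k<\Phi^2_k$, then $\|\hat b_k-\bar b_{t_k}\|\le\eps_1\|\bar b_{t_k}\|/2$. Either~\eqref{eq:mono} applies throughout the step and gives the same bound, or $\|\bar b_{t_k}\|\le C\eta$ and $\Phi^1_{k+1}\le C\eta^2$.

If $\Phi^2_k\le\Phi^1_k$, then $\|\hat b_k\|\le C\sqrt{\Phi_k}$. The norm $\|\bar b\|$ does not increase, and $\E_k\Delta\|\hat b\|^2$ equals $2\eta\bar aG(\hat b_k)\le0$ up to admissible terms. This proves~\eqref{eq:step}.

\paragraph{Conclusion.} Divide by the product of the exponential factors, sum over the steps, and apply Cauchy--Schwarz. Solving the resulting quadratic inequality for the running maximum gives
\[
\big(\E_0\|\hat c_k-\bar c_{t_k}\|^2\big)^{1/2}\le CW\|c_0\|\Big(\sqrt\eta+\eta\sum_{l<k}\big((\E_0\cE_l^2)^{1/2}+\tau_l\big)\Big).
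\]
Moreover, $\cE_k$ is at most $\frac Cm\sum_j\|c_{j,0}\|\|\hat c_{j,k}-\bar c_{j,t_k}\|$ plus the sampling error of the i.i.d.\ reference neurons, whose mean square is $O(1/m)$. Gr\"onwall's lemma proves (i). For (ii), the same case analysis gives $\dot\Phi\le(C+2\ell)\Phi+C(\|f_t^\Lambda-\bar f_t\|_\infty+\tau)\sqrt\Phi$ almost everywhere. There is no sampling error, and we conclude in the same way.\qed

\begin{lemma}\label{le:sol}
As $m\to\infty$ and $\eta\to0$, $\hat\Lambda$ is tight. Every limit point is almost surely a solution, and the predictors converge uniformly along with $\hat\Lambda$.
\end{lemma}

\begin{proof}
Tightness and the convergence of predictors follow from the a priori bounds and the uniform integrability of $\|c_0\|^2$. Let $\varphi$ be smooth with compact support in $\{b\ne0\}$. Consider the difference between $\varphi(c_t)-\varphi(c_0)$ and the integral prescribed by~\eqref{eq:ode}. It is a continuous function of the path and of the predictor. For SGD it is a martingale of variance $O(\eta)$ plus $o(1)$. So limit paths satisfy~\eqref{eq:ode} where $b\ne0$, and they conserve $a^2-\|b\|^2$. Almost everywhere on $\{t:b_t=0\}$ we have $\dot b=0$, and hence $\dot a=0$.
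\end{proof}

\section{Proof of Proposition~\ref{pr:rev}}\label{app:rev}

\paragraph{One particle.} Since $\cC(\omega,\omega)=I$, the radius $r=\|Y\|$ satisfies
\begin{equation}\label{eq:radius}
\dd r=\Big(\theta+\frac{n-1}{2r}\Big)\dd\theta+\dd B,\qquad n=d_\perp+\gamma/2,
\end{equation}
for a Brownian motion $B$. By Girsanov's theorem and $n\ge2$, it does not reach $0$ from a positive value. For $\theta\ge0$ we have $r_\theta\ge\theta^2/2+B_\theta-B_0$, and then $r_\theta\sim\theta^2/2$. With $P=I-\omega\omega^\top$,
\begin{equation}\label{eq:omega}
\dd\omega=\frac{P\,\dd M}r-\frac{d_\perp-1}{2r^2}\,\omega\,\dd\theta ,
\end{equation}
so $\omega_\theta$ converges.

\paragraph{Two particles.} Let $Y,Y'$ be non-vanishing solutions of~\eqref{eq:rev}, and let $A=\|Y\wedge Y'\|$. The matrix $\cC$ is symmetric, so the drift of $Y\wedge Y'$ is a multiple of $Y\wedge Y'$, with a coefficient $\iota\ge\theta(1/r+1/r')$. The covariation of its martingale part is the second moment of $\sqrt2\,z\wedge v$, where
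\[
v=\one\{Y^\top z>0\}Y'-\one\{Y'^\top z>0\}Y .
\]
The vector $v$ lies in the plane of $Y,Y'$, and depends only on the direction of the projection of $z$ on that plane. Hence the variances along $Y\wedge Y'$ and orthogonal to it are $q_1\le4\E\|v\|^2$ and $q_2=2(d_\perp-2)\E\|v\|^2$. The event that the two indicators differ gives $\E\|v\|^2\ge A/\pi$. By It\^o's formula, while $A>0$,
\begin{equation}\label{eq:pair}
\text{drift of }\log A=\iota+\frac{q_2-q_1}{2A^2}\ge\iota,\qquad
\text{drift of }\sqrt A\ge\frac\iota2\sqrt A+\frac c{\sqrt A}.
\end{equation}
In particular $A$ does not reach $0$ from a positive value.

\paragraph{Uniqueness.} Fix $N\ge2$. The set $O_N$ of pairwise linearly independent $N$-tuples is open and connected, and the coefficients of~\eqref{eq:rev} are smooth on it. The covariance is positive definite there. Indeed, if $\sum_i(v_i^\top z)\one\{\omega_i^\top z>0\}$ vanishes identically, then crossing the $i$-th hyperplane alone shows that $v_i=0$. So $(Y^1,\dots,Y^N)$ is a Markov process with prescribed transition kernels, and we only have to identify its marginals.

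For large $K$, consider $\tilde Y_\theta=KY_{-K+\theta/K^2}$. It solves~\eqref{eq:rev} with the drift term $\theta$ replaced by $-1+\theta/K^3$. For $\theta\le0$ we compare its radius with the ergodic diffusion in which this term is $-1$. Tightness at $-\infty$ shows that $\tilde r_0$ is stochastically dominated by the law with density proportional to $r^{n-1}e^{-2r}$. By the equation of the radius, $\sup_{[0,1]}\tilde r$ and $\int_0^1\dd\theta/\tilde r$ are then tight, uniformly in $K$. By~\eqref{eq:pair}, the square root of $\tilde A_\theta\exp\int_0^\theta(1/\tilde r+1/\tilde r')$ has drift at least $c\tilde A^{-1/2}$. Its supremum is tight, so optional stopping shows that $\int_0^1\tilde A^{-1/2}\dd\theta$ is tight. Thus the rescaled $N$-tuple, taken at a uniform time of $[0,1]$, is tight in $O_N$.

The total variation distance between the marginals of two revival processes is non-increasing in time. Suppose that it equals $\eps>0$ at some time. There is a compact set of $O_N$ such that, for every large $K$, both rescaled marginals give it mass at least $1-\eps/2$ at some common time of $[0,1]$. The positive and negative parts of their difference each give it mass at least $\eps/2$. Now the Dirichlet heat kernel of a uniformly elliptic operator with smooth coefficients, on a bounded connected domain, is bounded below at time $1$ on compact subsets~\cite{Ar}. Here the bound is uniform in $K$. The distance therefore drops by a fixed amount during $[-K,-K+2K^{-2}]$, for every large integer $K$. This is impossible, so the law is unique. It is consequently exchangeable, and de Finetti's theorem gives $\Pi$.

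\paragraph{The mean of $\Pi$ is not zero.} Let $S^N_\theta=\frac1N\sum_{i\le N}\omega^i_\theta$ and $S=\int\omega\,\dd\Pi$. All estimates below are uniform in $N$, and $o(1)$ refers to $K\to\infty$. Stop particle $i$ at the first $\theta\ge K$ with $r^i\le\theta^2/4$, which exists with probability $O(K^{-3})$. By~\eqref{eq:omega},
\[
S^N_\infty=S^N_K+Z+O_{L^1}(K^{-3}),
\]
where $Z$ is the terminal value of a martingale with $\langle Z\rangle\le CK^{-3}$.

We have $\cC(\omega,\omega')=\frac12I+\frac12\E[zz^\top\operatorname{sign}(\omega^\top z)\operatorname{sign}(\omega'^\top z)]$, and the second term is a positive semi-definite kernel. So $\langle Z\rangle$ grows at a rate at least $\frac12\|\frac1N\sum_iP_i/r^i\|_F^2\ge c(\frac1N\sum_i1/r^i)^2$, the sums being over unstopped particles. Hence $\langle Z\rangle\ge cK^{-3}$ with probability $1-o(1)$.

Condition on the past at time $K$. Outside an event of probability $o(1)$, $Z$ is centered, with second moment at least $cK^{-3}$ and fourth moment at most $CK^{-6}$. The Paley--Zygmund inequality gives $\|S_K^N+Z\|\ge2c'K^{-3/2}$ with conditional probability at least some $p>0$, whatever the value of $S^N_K$. Up to events of probability $o(1)$,
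\[
\{\|S^N_\infty\|<1/K\}\subset\{\|S^N_K\|\le2/K\}\subset\{\|S^N_\infty\|\le3/K\}.
\]
Applying the conditional bound on the middle event and letting $N\to\infty$, we get
\[
\Pp\big(c'K^{-3/2}\le\|S\|\le3/K\big)\ge p\,\Pp(S=0)-o(1).
\]
The left side tends to $0$ as $K\to\infty$, so $\Pp(S=0)=0$.\qed

\section{Proof of Theorem~\ref{th:inner}}\label{app:inner}

We follow $N\ge2$ neurons. We condition on an event of positive probability, determined by finitely many initial values, on which their indices are fixed, their initial values lie in a compact set of pairwise linearly independent mortal neurons, and their reference trajectories die before a fixed $t_1<t^*$. It suffices to obtain the same limit under every such conditioning.

Let $y=\hat b/\alpha$ and $w=|\hat a|/\alpha$. By the a priori bounds, $\hat a<0$, $w\le C$, and
\begin{equation}\label{eq:y}
w^2=1+\|y\|^2+O(\eta),\qquad\Delta y_k=-\eta w_ke_{k+1}\one\{y_k^\top x_{k+1}>0\}x_{k+1}.
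\end{equation}
Almost surely $y_k\ne0$. Put $Y=y/(\beta\delta^2)$. In the variable $\theta$, one step lasts $h=\eta/\delta\asymp\delta^2$, and $\eta/(\beta\delta^2)=\sqrt h/\varsigma$.

\subsection{Size of the dead neurons}

Whenever $\|y_k\|\ge\delta^2$, Equations~\eqref{eq:V1} and~\eqref{eq:y} give
\begin{equation}\label{eq:size}
\Delta\|y_k\|\le-\eta w_kg(t_k)+C\eta(\cE_k+\delta)+\Delta Z_k,
\end{equation}
where $Z$ is a martingale with increments $O(\eta)$. Fix $\theta\le0$, and sum~\eqref{eq:size} over an interval of length $l$ ending at $t^*+\delta\theta$. The first term contributes at most $-cl^2$. By~\eqref{eq:rate} and Doob's inequality, the maximum of the other contributions over $l\le2^i\delta$ has mean at most $C2^i\delta^2$. They exceed $cl^2/2+B\delta^2$ for some $l$ with probability at most $\sum_iC2^i/(4^i+B)\le CB^{-1/2}$.

We apply this from the last time at which $\|y\|<\delta^2$, or else from $t_1$, where $y\to0$ in probability by Proposition~\ref{pr:stab}. We get $\limsup\Pp(\|Y_\theta\|>B)\le CB^{-1/2}$, with $C$ independent of $\theta\le0$. This is the required tightness at $-\infty$. Summing~\eqref{eq:size} forward shows that $\sup_{|\theta|\le K}\|Y_\theta\|$ is tight. We now fix $K$, and stop the processes when some $\|Y\|$ exceeds a large $B$. Constants may depend on $K$ and $B$.

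\subsection{Removing the feedback}

In the window $|\theta|\le K$, we modify the law of the samples so that $e_{k+1}=R_{t_k}(x_{k+1})+\zeta_{k+1}$. By the assumption on the noise, the squared Hellinger distance between the two conditional laws of $(x_{k+1},e_{k+1})$ is at most $C\cE_k^2$. By~\eqref{eq:rate}, its sum over the window has mean at most
\[
C\eta^{-2/3}(\eta+m^{-1}+\delta^4)\longrightarrow0 .
\]
If two laws of a finite sequence agree initially, and the sum of their conditional squared Hellinger distances tends to $0$ in probability under one of them, then their total variation distance tends to $0$~\cite{KLS}. We may therefore work under the modified law.

\subsection{The limiting equation}

Let $\Gamma=w\langle\nabla G_{t_k}(u),u^H\rangle/(\beta\delta)$, so that $\Gamma\ge cs/\delta$ by~\eqref{eq:V3}. Since $R_t$ is even,
\begin{equation}\label{eq:means}
\E_k\Delta\|Y^H\|^2=h\big(\gamma+o(1)-2\|Y\|\Gamma\big),\qquad
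\E_k\Delta Y^\perp=-\frac{hw}{\beta\delta}\,\lambda_{t_k}(u)\,u^\perp .
\end{equation}
The martingale parts have increments $O(\sqrt h)$, so they are asymptotically equicontinuous. When $\|Y^H\|\ge\eps$, the drift of $\|Y^H\|^2$ per unit time is at most $C-c\eps^2/\delta$, which tends to $-\infty$. Hence $Y^H\to0$ uniformly on $[-K+1,K]$, in probability.

The martingale part of $\|Y^H\|^2$ then tends to $0$ on that interval. Summing the first identity in~\eqref{eq:means}, we find that the positive measures $\|Y\|\Gamma\,\dd\theta$ converge to $\frac\gamma2\dd\theta$. The drift of $Y^\perp$ is $O(1+\Gamma)$, so it is asymptotically equicontinuous while $\|Y\|\ge\eps$. As $\eps$ is arbitrary, $Y$ is tight with continuous limits.

Taylor's formula at the floor of the valley gives $G-\lambda=(2+o(1))(G-g)$ as $s\to0$ and $t\to t^*$. Therefore
\[
g-\lambda=\big(\tfrac12+o(1)\big)\langle\nabla G(u),u^H\rangle .
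\]
Also $-g/(\beta\delta)\to\theta$. Away from $Y=0$, the drift thus converges to that of~\eqref{eq:rev}. The quantity $\E[e^2\mid x]$ depends only on $x^H$, and $x^\perp$ is uniform on a sphere given $x^H$. So the conditional covariances divided by $h$ converge to $\cC(\omega^i,\omega^j)$, and every limit satisfies~\eqref{eq:rev} away from zero.

Since $\lambda\le g\le C\delta$, we have $\E_k\Delta\|Y^\perp\|^2\ge h(d_\perp/2-C\|Y^\perp\|)$. A limit therefore cannot vanish on an interval. By~\eqref{eq:radius} it cannot return to zero. As $K$ is arbitrary, it never vanishes.

\subsection{Distinct neurons do not merge}\label{app:merge}

By Appendix~\ref{app:rev}, it remains to show that $Y\wedge Y'$ never vanishes for a limit pair. By~\eqref{eq:pair}, its zero set is empty or an initial interval. On such an interval its quadratic variation vanishes, so $\E\|v\|^2=0$ and $Y=Y'$. We exclude this in three steps. The \emph{gates} of the two neurons are the indicators in~\eqref{eq:sgd}.

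\paragraph{First step: a microscopic separation.} We show, under the original law, that $D=\hat a\hat b'-\hat a'\hat b$ satisfies
\begin{equation}\label{eq:sep}
\min_{t_k\le T}\|D_k\|\ge c\,\eta^{13/12}\quad\text{with probability }1-O(\eta).
\end{equation}
Let $J=\|\hat c\wedge\hat c'\|^{-24}\asymp\|D\|^{-24}$. If the gates agree, both neurons undergo the same linear map $I+O(\eta)$, and $J$ changes by a factor $1+O(\eta)$. Suppose that only the first gate is open, the other case being symmetric. Then
\[
\Delta D=\eta e\,Ux,\qquad U=\hat b'\hat b^\top-\hat a\hat a'I,
\]
and $U,U^{-1}$ are bounded by~\eqref{eq:y}. Let $x^\circ$ be the component of $x$ orthogonal to a plane containing $\hat b,\hat b'$. This plane contains $U^{-1}D$, so the distance from $D$ to the line $\R Ux$ is at least $c\|D\|\|x^\circ\|$. Given $x$, the error $e$ has a bounded density. Integrating over it gives
\[
\E_k[J_{k+1}\mid x]\le C\eta^{-1}(\|D\|\|x^\circ\|)^{-23}.
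\]
The norm $\|x^\circ\|$ is independent of the gates, and its moment of order $-23$ is finite for large $d$. Moreover $C\eta^{-1}\|D\|^{-23}\le J+C'\eta^{-24}$. Altogether $\E_kJ_{k+1}\le(1+C\eta)J_k+C\eta^{-24}$. The maximal inequality for supermartingales yields $\Pp(\max_kJ_k\ge\eta^{-26})\le C\eta$, which is~\eqref{eq:sep}.

\paragraph{Second step: growth of the area.} We return to the modified law and start from a fixed time $\theta_1$. We stop at $\theta_1+1$, or earlier if~\eqref{eq:sep} fails, or $\|Y\|\notin[1/B,B]$, or $\|Y^H\|\ge\eps$, or $\|Y-Y'\|\ge\eps$. Here $\eps$ is small, and constants do not depend on it. Let $\psi$ be the angle between $Y$ and $Y'$, and let
\[
A=\|Y^\perp\wedge Y'^\perp\|,\qquad n=\|wY'^\perp-w'Y^\perp\| .
\]
Before we stop, $A\le C\eps$ and $A\le C\psi$. After rescaling, \eqref{eq:sep} gives $\psi+n\ge c\|wY'-w'Y\|\ge ch^{5/8}$.

The increment of $Y^\perp\wedge Y'^\perp$ is exactly
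\[
X=-\frac{\sqrt h}\varsigma\,e\,x^\perp\wedge v,\qquad v=w\one\{Y^\top x>0\}Y'^\perp-w'\one\{Y'^\top x>0\}Y^\perp .
\]
By~\eqref{eq:means}, $\E_kX$ is a multiple of $Y^\perp\wedge Y'^\perp$, with a coefficient at least $-Ch$. Let $E\subset H^\perp$ be a plane containing $Y^\perp,Y'^\perp$. Split $x^\perp=x^1+x^2$ with $x^1\in E$ and $x^2\perp E$, and split $X=X^1+X^2$ accordingly.

The gates depend only on the direction of $x^H+x^1$, which is independent of its norm. By the bound on $R_{t^*}$, the mean of $e^2\|x^1\|^2$ given the gates is therefore bounded independently of $d$. That of $e^2\|x^2\|^2$ is at least $(d_\perp-2)\operatorname{Var}\zeta$. For large $d$ we get
\begin{equation}\label{eq:bessel}
\E_k\|X^1\|^2\le\tfrac14\E_k\|X^2\|^2 .
\end{equation}
Given the gates, we also have $|e|\|x^2\|\ge c$ with probability at least $c$. Exactly one gate is open with probability $\psi/\pi$, and then $\|v\|\asymp1$. Both are open with probability at least $1/4$, and then $\|v\|=n$. The increment of $A$ exceeds its linear part by at least $\|X^2\|^2/(2A+2\|X\|)$. Hence
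\begin{equation}\label{eq:gain}
\E_k\Delta A\ge-ChA+c\,\frac{h\psi}{A+\sqrt h}+c\,\frac{hn^2}{A+\sqrt h\,n}.
\end{equation}

\paragraph{Third step: escape.} Fix a large $L$, and suppose that $A\le L\sqrt h$. Use the second term of~\eqref{eq:gain} if $\psi\ge h^{1/4}n$, and the third otherwise. This gives
\[
\E_k\Delta A\ge c_Lh^{3/4}(\psi+n)-C_Lh^{3/2}\ge c_Lh^{11/8}.
\]
So we stop or reach $A\ge L\sqrt h$ after $O(h^{-7/8})$ steps on average, which is a duration $o(1)$.

Suppose now that $A\ge L_0\sqrt h$, for a large constant $L_0$ independent of $L$. The second-order term in the increment of $1/A$ is $(\|X^1\|^2-\frac12\|X^2\|^2)/A^3$, and the remainder is $O(\|X\|^2/(L_0A^3))$. By~\eqref{eq:bessel}, $\E_kA_{k+1}^{-1}\le(1+Ch)A_k^{-1}$. Starting above $L\sqrt h$, the probability of falling below $L_0\sqrt h$ before we stop is thus at most $CL_0/L$. Until then, \eqref{eq:gain} gives $\E_k\Delta A\ge ch$ while $A\le C\eps$, so the mean duration is at most $C\eps$.

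Letting $L\to\infty$, the probability of running for a duration $l$ without stopping is asymptotically at most $C\eps/l$. Now let $\eps\to0$ and then $B\to\infty$. A limit pair coincides on $[\theta_1,\theta_1+l]$ with probability zero. Taking $\theta_1$ and $l$ rational concludes the proof.\qed

\section{Proofs of Section~\ref{sec:limit}}

\subsection{From the critical window to macroscopic times}

\begin{lemma}\label{le:freeze}
In any joint limit of a trajectory initialized in $\cD$ and of its rescaled process $Y$, we have $b_{t^*+\tau}/(\alpha\beta\tau^2/2)\to\omega_\infty$ almost surely as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
We work under the original law, for $K\delta\le\tau_k\le\bar\tau$. Let $\varrho_k=\beta\tau_k^2/2$ and $\omega=y^\perp/\|y^\perp\|$, and fix a small $\eps$. Stop when $\|y^\perp\|<(1-\eps)\varrho$ or $\|y\|>(1+\eps)\varrho$. Before that, $s\le1/2$, and Equations~\eqref{eq:V1}, \eqref{eq:V3} and~\eqref{eq:y} give
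\begin{align*}
\Delta\|y^\perp\|&\ge\eta w|g|-C\eta\cE_k+\Delta Z^1,\\
\Delta\|y\|&\le\eta w|g|+C\eta\cE_k+C\eta^2/\varrho+\Delta Z^2,\\
\Delta\omega&=O(\eta\cE_k/\varrho+\eta^2/\varrho^2)+\Delta Z^3 .
\end{align*}
The martingales $Z^1,Z^2$ have increments $O(\eta)$, and $Z^3$ has increments $O(\eta/\varrho)$. The last line uses the invariance of $G_t$. We have
\[
\sum_k\frac{\eta^2}{\varrho_k^2}\le CK^{-3},\qquad
\E\sum_k\frac{\eta\cE_k}{\varrho_k}\le C\frac{\sqrt\eta+m^{-1/2}}{K\delta}+C\bar\tau=o(1)+C\bar\tau .
\]
By the H\'ajek--R\'enyi inequality, the suprema of $|Z^1|/\varrho$, $|Z^2|/\varrho$ and $\|Z^3\|$ are $O(K^{-3/2})$ in probability. The ratio $w|g|/(\beta\tau)$ is close to $1$ for small $\bar\tau$. At $\tau=K\delta$, the ratios $\|y\|/\varrho$ and $\|y^\perp\|/\varrho$ are close to $1$ for large $K$, by Theorem~\ref{th:inner} and Proposition~\ref{pr:rev}.

So for small $\bar\tau$ and large $K$, with probability at least $1-\eps$, we never stop and $\omega$ moves by less than $\eps$. In the limit, $\sup_{0<\tau\le\bar\tau}\|b_{t^*+\tau}/(\alpha\beta\tau^2/2)-\omega_\infty\|\le C\sqrt\eps$ with probability at least $1-2\eps$. This supremum is monotone in $\bar\tau$, so it tends to $0$ almost surely.
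\end{proof}

\subsection{Proof of Proposition~\ref{pr:outer}}

By Proposition~\ref{pr:stab}, the potential $G^\Lambda_t$ of any solution equals $G_t+O(\tau^2)$ in $C^2$ on the unit sphere. All constants below are uniform over solutions, and $T-t^*$ is taken small accordingly. For a living mortal neuron,
\begin{equation}\label{eq:sb}
\dot s\le\chi\big(-4c_*s(1-s)+C\tau^2\big),\qquad
\tfrac{\dd}{\dd t}\log\|b\|\ge\chi\big(-g-C_*s-C\tau^2\big).
\end{equation}
In particular it never enters $\{s>1/2\}$ from outside.

\paragraph{First step: few neurons stay close to $H$.} Let $\Theta_t=\int_0^t\chi\one\{s>1/2\}$, the integral being stopped at the first death. We claim that for any $p$ independent of $d$, and for large $d$,
\begin{equation}\label{eq:Theta}
\int_{\rm mortal}\|c_0\|^2e^{p\Theta_T}\,\dd\mu_0\le C .
\end{equation}
The divergence of~\eqref{eq:mortal} with respect to $\dd\xi\,\dd u$ is $-\chi$ times the spherical Laplacian of $G^\Lambda_t$. The Hessian of $G_t$ has the eigenvalue $\lambda$ with multiplicity $d_\perp-1$. So this Laplacian is at most $(d_\perp-1)(\lambda-G_t)+2d_HC_*+1$, which is below $-c_*d_\perp/2$ on $\{s>1/2\}$.

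Neurons with large $\xi_0$ have bounded $\Theta_T$. The others stay in a bounded range of $\xi$. Let $\mathcal A_t$ be the set of those which have not died by time $t$ and have $s_t>1/2$. A change of variables gives
\[
\int_{\mathcal A_t}e^{c_*d_\perp\Theta_t/2}\,\dd\xi_0\,\dd u_0\le C .
\]
On $\mathcal A_t$ we have $\chi_t\le C\xi_0^{-1}e^{2C_*\Theta_t}$, and the law of $(\xi_0,u_0)$ weighted by $\|c_0\|^2$ has density at most $C\xi_0$. Since $e^{p\Theta_T}=1+p\int_0^T\chi_te^{p\Theta_t}\one_{\mathcal A_t}\dd t$, this proves~\eqref{eq:Theta} when $p+2C_*\le c_*d_\perp/2$.

\paragraph{Second step: expansion along one trajectory.} Normalize $\|c_0\|=1$. Consider a mortal neuron which is either alive at $t^*$, or leaves the origin as in the definition of a profile. In the second case $s\le1/2$ for all $t>t^*$, and we reset $\Theta=0$. Let
\[
\Upsilon=\log\|b\|-\frac{9C_*}{c_*}\min(s,\tfrac12)+18C_*\Theta_t,\qquad W_1=e^{18C_*\Theta_T}.
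\]
Then $c\|b\|\le e^\Upsilon\le W_1\|b\|$. By~\eqref{eq:sb}, $\dot\Upsilon\ge\chi(|g|+16C_*s-C\tau^2)$ after $t^*$. Since $|g|\asymp\tau$, this gives $\frac{\dd}{\dd t}e^\Upsilon\ge c\tau$, and
\begin{equation}\label{eq:low}
\|b_t\|\ge c\tau^2/W_1 .
\end{equation}
Non-mortal neurons have $\chi\le C$ on $[t^*,T]$. This proves the last claim of the proposition.

Let $\ell=\chi(16C_*s+\frac{10}9|g|+C\tau^2)$, so that $\ell\le\frac54\dot\Upsilon$. Since $\frac{\dd}{\dd t}\|b\|\le C\tau$, Equation~\eqref{eq:low} gives $\|b_t\|/\|b_{t'}\|\le CW_1(\tau/\tau')^2$ for $t^*<t'<t$. Therefore
\begin{equation}\label{eq:exp}
\exp\int_{t'}^t\ell\le CW_1^{5/2}(\tau/\tau')^{5/2}.
\end{equation}
For a neuron leaving the origin with direction $\omega$, Equations~\eqref{eq:V1}, \eqref{eq:V3} and~\eqref{eq:low} give
\[
\tfrac{\dd}{\dd t}\|b^\perp\|\ge\alpha|g|-C\tau^2,\qquad\tfrac{\dd}{\dd t}\|b\|\le\alpha|g|+C\tau^2,\qquad\tfrac{\dd}{\dd t}\|b^H\|\le C\tau^2,
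\]
and $b^\perp/\|b^\perp\|$ has bounded speed. Hence
\begin{equation}\label{eq:germ}
b_t=\alpha\omega\int_{t^*}^t|g|+O(\tau^3),\qquad a_t=-\alpha+O(\tau^4).
\end{equation}

\paragraph{Third step: contraction.} Let $\Lambda,\Lambda'$ have the same profile. Couple their paths so that they share $c_0$, and also $\omega$ if $c_0\in\cD$. Set
\[
\mathsf e=\sup_{t^*<t\le T}\tau^{-2}\|f^\Lambda_t-f^{\Lambda'}_t\|_\infty<\infty .
\]
For non-mortal neurons, \eqref{eq:lip} gives $\|c_t-c_t'\|\le C\mathsf e\tau^3$. For mortal ones, as long as $\|b-b'\|\le\eps_1\|b\|$, Equation~\eqref{eq:mono} gives
\[
\tfrac{\dd}{\dd t}\|c-c'\|\le(\ell+C)\|c-c'\|+C\mathsf e\tau^2 .
\]
We integrate from $t'\downarrow t^*$ using~\eqref{eq:exp}. The initial term vanishes because the difference at $t'$ is $O(\tau'^3)$, by~\eqref{eq:germ} or by smoothness away from the origin. We obtain $\|c_t-c'_t\|\le CW_1^{5/2}\mathsf e\tau^3$.

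By~\eqref{eq:low}, the condition $\|b-b'\|\le\eps_1\|b\|$ does hold up to time $t$ if $W_1^{7/2}\mathsf e\tau\le c$. If not, Proposition~\ref{pr:stab} gives $\|c_t-c'_t\|\le CW\tau^2\le CWW_1^{7/2}\mathsf e\tau^3$. The last bound is thus valid in all cases. Integrating over the neurons with Cauchy--Schwarz and~\eqref{eq:Theta}, we find $\mathsf e\le C(T-t^*)\mathsf e$. For $T$ close to $t^*$ this forces $\mathsf e=0$, and the coupled paths coincide.\qed

\end{document}
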